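\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EnbPI}{\texttt{EnbPI}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Chat}{\widehat C^{\alpha}_{T+1}}

\title{Second-order conditional coverage of\\ conformal prediction for time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the conditional coverage gap of \EnbPI, the ensemble prediction interval of Xu and Xie, when the errors have a regular unimodal density. With $T$ training points and estimation error $\delta_T$, their bound is $O(\delta_T^{2/3}+\sqrt{\log T/T})$. We show that the same interval has gap $O(\delta_T^{2}+T^{-2/3})$, and that both exponents are optimal for every such density. The errors may be skewed, and the base learner need not be stable or bounded. The rate holds for the block bootstrap with a fixed number of blocks and mixing, possibly autoregressive, features. It holds up to logarithms for the ordinary bootstrap with exogenous features and polylogarithmically many models. The gain comes from the step of \EnbPI{} that minimizes the width, which cancels the first-order effect of the estimation error.
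\end{abstract}

\section{Introduction}

Forecasts of solar generation, electricity demand or traffic are more useful when they come with an interval. The user acts under particular conditions, such as today's weather, so the interval should have the stated coverage given the current features. The forecast typically comes from a flexible model that converges slowly. It therefore matters how much of the model's error passes into the coverage.

\citet{xu} answer this question for their ensemble batch prediction interval (\EnbPI), which calibrates a bootstrap ensemble on its own out-of-bag residuals. Suppose that the errors are i.i.d.\ with an $L$-Lipschitz distribution function and that the regression function is estimated to accuracy $\delta_T$. Their Theorem~1 states that
\begin{equation}\label{eq:old}
\begin{split}
&\bigl|\PP(Y_{T+1}\in\Chat\mid X_{T+1}=x_{T+1})-(1-\alpha)\bigr|\\
&\qquad\le 12\sqrt{\log(16T)/T}+4(L+1)(\delta_T^{2/3}+\delta_T).
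\end{split}
\end{equation}
According to this bound, the coverage may converge more slowly than the forecast itself. We show that for the usual error distributions it converges faster.

\subsection{Contributions}

We leave the algorithm unchanged and prove the following.
\begin{itemize}
\item For a regular unimodal error density, the conditional coverage gap is $O(\delta_T^2+T^{-2/3})$, up to logarithms in the case of the ordinary bootstrap (Theorem~\ref{thm:main} and Corollaries~\ref{cor:ord} and~\ref{cor:block}). For $\delta_T=T^{-1/4}$ this replaces the rate $T^{-1/6}$ in \eqref{eq:old} by $T^{-1/2}$. For $\delta_T=T^{-1/2}$ it replaces $T^{-1/3}$ by $T^{-2/3}$.
\item The quadratic dependence on $\delta_T$ persists when we also condition on the training data. This result needs only a Lipschitz error density, of any shape (Theorem~\ref{thm:train}).
\item For every error density covered by Theorem~\ref{thm:main}, \EnbPI{} can undercover by a constant multiple of $\delta_T^2+T^{-2/3}$ (Theorem~\ref{thm:lower}).
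\end{itemize}
We assume more smoothness than \eqref{eq:old} does. Remark~\ref{rem:need} shows that a quadratic bound is false without some such assumption.

Section~\ref{sec:setup} describes the model and the intervals, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} discusses their limits. Appendix~\ref{app} contains the proofs.

\subsection{Literature review}

The exponent $2/3$ in \eqref{eq:old} comes from a worst-case comparison of residuals with errors, adapted from \citet{cwz}. Recent bounds are of first order in the estimation error. \citet{zhai} bound the marginal gap of split conformal regression for time series by the uniform estimation error plus a calibration term, which is of root-$T$ order under short memory. The estimation error also enters at first order in the general conditional theory of \citet{min}.

The closest results on second-order behavior rely on symmetry. \citet[Section~3]{lei} show that, for symmetric noise, estimation error affects the oracle width at second order. \citet[Theorem~4]{zhai} bound the length error of a split interval, and with it the coverage error, by the mean squared error of the center plus a term of order at least $T^{-1/2}$. Their model is a Gaussian location model with a constant covariate, and it allows long memory, which ours does not. We allow covariates and skewed errors, use no held-out calibration set, and obtain a remainder smaller than $T^{-1/2}$.

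Another line of work averages over the test feature and needs no consistent estimator. \citet{bp} give sharp marginal bounds for split conformal prediction under mixing. Leave-one-out, out-of-bag and leave-a-window-out intervals are analyzed through algorithmic stability by \citet{sl}, \citet{wang} and \citet{jiang}. These results do not control the coverage at a given feature value.

Several ideas in our proofs are borrowed. The cube-root behavior of the shortest interval of an i.i.d.\ sample and the peeling argument for it are in \citet{kp}. See also \citet{grubel} for its length, \citet{frey} for its undercoverage, and \citet{polonik} for the excess-mass functional. The cancellation of first-order errors is analogous to Neyman orthogonality \citep{dml}. That a bagged model can depend strongly on only a few observations is the insight of \citet{sbw}. We need a version for the distribution of the aggregate, and derive it from the level-one inequality \citep{imr}. We combine it with a covariance calculation in the tradition of \citet{rw}.

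\section{Problem setup}\label{sec:setup}

The data follow
\[
Y_t=f(X_t)+\epsilon_t,\qquad t=1,2,\dots,
\]
where $f$ is unknown and the errors have distribution function $F$. We observe $T\ge8$ training pairs and the feature $X_{T+1}$, fix $\alpha\in(0,1)$, and construct an interval $\Chat$. Let $\Pi_T$ be the probability that $Y_{T+1}\in\Chat$ given the training data, $X_{T+1}$ and the randomness of the algorithm. The \emph{conditional} and \emph{training-conditional} gaps are
\[
G_T:=\E\bigl|\PP(Y_{T+1}\in\Chat\mid X_{T+1})-(1-\alpha)\bigr|,
\qquad
G_T^{\rm tr}:=\E|\Pi_T-(1-\alpha)|.
\]
The marginal gap is at most $G_T$, and $G_T\le G_T^{\rm tr}$. When the features are held fixed, $G_T$ is exactly the left side of \eqref{eq:old}. Otherwise it is the average of that quantity over $X_{T+1}$.

\subsection{Oracle prediction interval}

An oracle who knows $f$ and $F$ reports $f(X_{T+1})+[a^*,b^*]$, where $[a^*,b^*]$ is a shortest interval with $F(b^*)-F(a^*)=1-\alpha$. Write $w^*=b^*-a^*$. No translate of $[a^*,b^*]$ has more mass, so the function $e\mapsto F(b^*+e)-F(a^*+e)$ is maximal at zero. If $F$ is smooth, misplacing the oracle interval by $e$ therefore costs only $O(e^2)$ in coverage. Our aim is to show that \EnbPI{} inherits this property.

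\subsection{The \EnbPI{} prediction interval}

\EnbPI{} draws $B$ independent bootstrap samples, or \emph{bags}, $S_1,\dots,S_B$ of the training indices. It applies a measurable base learner to each bag, possibly with an independent random seed, and obtains models $\hat f^1,\dots,\hat f^B$. For a measurable aggregation rule $\phi$, the out-of-bag predictors and residuals are
\[
\hat f_{-i}(x)=\phi\bigl(\hat f^b(x):i\notin S_b\bigr),\qquad
\hat\epsilon_i=Y_i-\hat f_{-i}(X_i),\qquad i\le T.
\]
We take the aggregate of an empty list to be $0$. The test predictor is $\hat f_{-(T+1)}=\phi(\hat f_{-1},\dots,\hat f_{-T})$.

Let $\hat F$ be the empirical distribution function of the residuals. Put $\hat Q(v)=\inf\{x:\hat F(x)\ge v\}$ for $v>0$ and $\hat Q(0)=\min_i\hat\epsilon_i$. Let $\hat\beta$ be any measurable minimizer of $\hat Q(1-\alpha+\beta)-\hat Q(\beta)$ over $\beta\in[0,\alpha]$. The interval is
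\[
\Chat=\hat f_{-(T+1)}(X_{T+1})+[\hat a,\hat b],\qquad
\hat a=\hat Q(\hat\beta),\quad \hat b=\hat Q(1-\alpha+\hat\beta).
\]
We write $\hat w=\hat b-\hat a$ for its width.

\section{Theoretical analysis}\label{sec:theory}

We first bound the two gaps at time $T+1$ and then show that the bound on $G_T$ is optimal. Later prediction times are treated in Remark~\ref{rem:later}.

\subsection{Coverage guarantees}

Let $d_t=\hat f_{-t}(X_t)-f(X_t)$ be the estimation error, so that $\hat\epsilon_i=\epsilon_i-d_i$, and let $\bar d=T^{-1}\sum_{i\le T}d_i$. The proof of \eqref{eq:old} compares $\hat F$ with $F$. This cannot give a second-order bound, because a common bias in the $d_i$ already moves $\hat F$ at first order. We compare $\hat F$ with a translate of $F$ instead. Define
\[
D(x):=\hat F(x)-F(x+\bar d),\qquad
g(e):=F(\hat b+\bar d+e)-F(\hat a+\bar d+e).
\]

\begin{assumption}[Errors are i.i.d.\ with a smooth density]\label{as:err}
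For $t\le T+1$, the error $\epsilon_t$ has distribution function $F$ and is independent of $\bigl((X_s,Y_s)_{s<t},X_t\bigr)$. The density $p=F'$ is $M$-Lipschitz on $\R$.
\end{assumption}

Such a density is bounded, and we write $L=\sup p$. Under this assumption,
\begin{equation}\label{eq:Pi}
\Pi_T=g(e_0),\qquad e_0:=d_{T+1}-\bar d.
\end{equation}

\begin{lemma}\label{lem:shift}
Let Assumption~\ref{as:err} hold. On any realization of the data, let $h\in(0,\infty]$, $\Xi\in\R$ and $\omega\ge0$ be such that $|D(y)-D(x)-\Xi|\le\omega$ whenever $|x-\hat a|<h$ and $|y-\hat b|<h$. Then
\[
-3\omega-2Me^2\le g(e)-(1-\alpha)+\Xi\le\omega\qquad\text{for all }|e|<h.
\]
\end{lemma}

\noindent{\it Discussion on Assumption~\ref{as:err}.} As in \eqref{eq:old}, only the errors are i.i.d., and the pairs $(X_t,Y_t)$ may be dependent and non-stationary. We ask for one more derivative of $F$. Lemma~\ref{lem:shift} is where width minimization is used: it shows that the error at the test point enters through its square.

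It remains to control $D$. Up to a term that is quadratic in the $d_i$, it equals the centered residual process
\[
\nu(x):=\frac1T\sum_{i=1}^T\bigl[\one\{\hat\epsilon_i\le x\}-F(x+d_i)\bigr].
\]

\begin{assumption}[Estimation quality]\label{as:est}
$T^{-1}\sum_{i=1}^T\E d_i^2\le\delta_T^2$ and $\E d_{T+1}^2\le\delta_T^2$.
\end{assumption}

\begin{assumption}[Resampling]\label{as:boot}
One of the following holds.
\begin{itemize}
\item[\rm(O)] \emph{Ordinary bootstrap.} Each bag consists of $T$ independent uniform draws from $\{1,\dots,T\}$, and $\phi$ is nondecreasing in each argument. The feature sequence is independent of the error sequence and is held fixed. We set
\[
\kappa=B(\log T)^3/T,\qquad \eta=0.
\]
\item[\rm(B)] \emph{Block bootstrap.} The indices form $K$ consecutive blocks of length $\ell=T/K$, and each bag consists of whole blocks drawn independently of the data. The features, $B$ and $\phi$ are arbitrary. We set
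\[
\kappa=K/T,\qquad \eta=\min_{\tau\in\{0,\dots,\ell\}}\{\tau/\ell+m(\tau)\}.
\]
Here $m(\tau)$ is the $\beta$-mixing coefficient, that is, the maximum over $k$ of the total variation distance between the joint law of $(X_t,Y_t)_{t\le k}$ and $(X_t,Y_t)_{k+\tau<t\le T+1}$ and the product of their laws.
\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:proc}
Under Assumptions~\ref{as:err}--\ref{as:boot} there is a random function $Z:\R\to[-1,1]$, on a possibly enlarged probability space, with the following properties. For a universal constant $C$, all $x\in\R$ and all $\rho>0$,
\begin{itemize}
\item[\rm(a)] $\E\sup_y|\nu(y)-Z(y)|\le C\eta$ \ and \ $\E\bigl|\E[Z(x)\mid X_{T+1}]\bigr|\le C\eta$;
\item[\rm(b)] $\E Z(x)^2\le C\kappa$ \ and \ $\E\sup_{|y-x|\le\rho}|Z(y)-Z(x)|^2\le C\kappa L\rho$;
\item[\rm(c)] $\E\sup_y|\nu(y)|\le C(\sqrt\kappa+M\delta_T^2+\eta)$.
\end{itemize}
\end{lemma}

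\noindent{\it Discussion on Assumptions~\ref{as:est} and~\ref{as:boot}.} Assumption~\ref{as:est} is the estimation condition of \citet{xu}, required only in expectation. It is the only condition on the base learner. Both resampling schemes appear in their Section~4. Case (O) covers the mean, the median and the trimmed mean, and case (B) allows $X_t$ to contain past responses. Case (O) is the harder one, because each $d_i$ may depend on all the other errors. Lemma~\ref{lem:proc} says that $\nu$ nevertheless oscillates no more than the empirical process of about $1/\kappa$ independent observations.

To go below the order $T^{-1/2}$, we need the oracle interval to be well identified.

\begin{assumption}[Regular oracle interval]\label{as:reg}
There are $p^*,c_0>0$ such that $\{x:p(x)\ge p^*\}=[a^*,b^*]$ and
\[
|p(x)-p^*|\ge c_0\min\{|x-a^*|,|x-b^*|,1\}\qquad\text{for all }x.
\]
\end{assumption}

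This holds for a strictly unimodal density with nonzero derivatives at $a^*$ and $b^*$. The normal, skew-normal, Student, logistic and Laplace densities are Lipschitz and satisfy it for every $\alpha$. We can now state the main result.

\begin{theorem}[Conditional coverage gap]\label{thm:main}
Under Assumptions~\ref{as:err}--\ref{as:reg}, for every $T\ge8$,
\[
G_T\le C\bigl(\delta_T^2+\kappa^{2/3}+\eta\bigr),
\]
where $C$ depends only on $F$ and $\alpha$.
\end{theorem}

The proof establishes the stronger expansion
\begin{equation}\label{eq:exp}
\E\bigl|\Pi_T-(1-\alpha)+Z(b^*)-Z(a^*)\bigr|\le C\bigl(\delta_T^2+\kappa^{2/3}+\eta\bigr).
\end{equation}
The leading fluctuation of the coverage is thus the residual process at two \emph{deterministic} points, and this fluctuation averages out. The term $\kappa^{2/3}$ is the price of choosing $\hat\beta$ from the calibration residuals. The two cases of Assumption~\ref{as:boot} give the following rates, the second by taking $\tau=\lceil T^{1/3}\rceil$.

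\begin{corollary}[Conditional coverage gap; ordinary bootstrap]\label{cor:ord}
In case {\rm(O)} of Theorem~\ref{thm:main}, for every fixed feature sequence,
\[
\bigl|\PP(Y_{T+1}\in\Chat\mid X_{T+1}=x_{T+1})-(1-\alpha)\bigr|
\le C\bigl(\delta_T^2+(B/T)^{2/3}\log^2T\bigr).
\]
\end{corollary}

\begin{corollary}[Conditional coverage gap; block bootstrap]\label{cor:block}
In case {\rm(B)} of Theorem~\ref{thm:main}, if $K$ is fixed and $m(\tau)=O(\tau^{-2})$, then $G_T=O(\delta_T^2+T^{-2/3})$, uniformly in $B$ and $\phi$.
\end{corollary}

The quadratic term does not need Assumption~\ref{as:reg}. In the next result the density may have several modes, and the oracle interval need not be unique.

\begin{theorem}[Training-conditional coverage gap]\label{thm:train}
Under Assumptions~\ref{as:err}--\ref{as:boot}, for a universal constant $C$ and every $\alpha\in(0,1)$,
\[
G_T\le G_T^{\rm tr}\le C\bigl(M\delta_T^2+\sqrt\kappa+\eta\bigr).
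\]
\end{theorem}

\subsection{Optimality of the guarantees}

Both terms in Corollary~\ref{cor:block} are needed for every admissible error distribution, even with independent data.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $F$ and $\alpha$ satisfy Assumptions~\ref{as:err} and~\ref{as:reg}. There are $c>0$ and $T_0$, depending only on $F$ and $\alpha$, with the following property. For all $T\ge T_0$ and $\delta\in[0,1]$, there are deterministic features, a function $f$ and a base learner such that Assumption~\ref{as:est} holds with $\delta_T=\delta$ and
\[
\PP(Y_{T+1}\in\Chat)\le1-\alpha-c\,(\delta^2+T^{-2/3}).
\]
This holds with mean aggregation, for either bootstrap and every $B$.
\end{theorem}

\begin{remark}[What the quadratic rate requires]\label{rem:need}
Take $d_1=\dots=d_T=0$ and $d_{T+1}=\delta>0$, and let $T\to\infty$. For standard exponential errors, which are allowed in \eqref{eq:old}, we have $g(\delta)=\exp(-\delta)g(0)$. The gap then tends to $(1-\alpha)(1-\exp(-\delta))$, so a Lipschitz $F$ is not enough. Next, take normal errors and replace $\hat\beta$ by a fixed $\beta\in(0,\alpha)$ other than $\alpha/2$. The coverage tends to $F(F^{-1}(1-\alpha+\beta)+\delta)-F(F^{-1}(\beta)+\delta)$, whose derivative at $\delta=0$ is nonzero. Hence no argument that treats all $\beta$ alike, as the proof of \eqref{eq:old} does, can give a quadratic rate.
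\end{remark}

\begin{remark}[Later prediction times]\label{rem:later}
\EnbPI{} slides its window of $T$ residuals forward without refitting. Once the window contains no training residuals, each $d_i$ in it is determined by $X_i$ and the past. The proof for case {\rm(B)} then applies with one block, no coupling and $Z=\nu$, which has mean zero. By \eqref{eq:exp}, the marginal gap is then $O(\delta_T^2+T^{-2/3})$ whenever Assumptions~\ref{as:err}, \ref{as:est} and~\ref{as:reg} hold for the window and the test point. No condition on mixing or resampling is needed.
\end{remark}

\section{Conclusions and Discussions}\label{sec:concl}

The search over $\beta$ was included in \EnbPI{} to shorten the interval. We have shown that it also protects the conditional coverage: the estimation error enters at second order, at a cost of order $T^{-2/3}$, and neither exponent can be improved. In particular, a learner with error $T^{-1/4}$ already gives a root-$T$ coverage gap.

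Three questions remain open. We do not know whether the logarithms and the factor $B^{2/3}$ in Corollary~\ref{cor:ord} are needed. We do not cover the ordinary bootstrap with lagged responses as features while training residuals are still in the window. Finally, our results concern i.i.d.\ errors, as \eqref{eq:old} does, and we make no claim about its extensions to serially dependent errors.

\appendix
\section{Proofs}\label{app}

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_r$ for the $L^r(\PP)$ norm, and $\sigma^2=T^{-1}\sum_{i\le T}d_i^2$. For a function $H$ and a possibly unbounded interval $W=(x,y]$, put $H(W)=H(y)-H(x)$ and $|W|=y-x$. Constants may change from line to line.

Taylor's theorem gives $|F(x+e)-F(x)-ep(x)|\le Me^2/2$. We use three consequences:
\begin{gather}
|F(W+e)+F(W-e)-2F(W)|\le2Me^2,\label{eq:second}\\
F(W+e)\le2F(W)+\min\{1,2Me^2\},\label{eq:cell}\\
\|D-\nu\|\le\frac M{2T}\sum_{i\le T}(d_i-\bar d)^2\le M\sigma^2/2.\label{eq:taylor}
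\end{gather}
Here \eqref{eq:cell} follows from \eqref{eq:second} and $F(W-e)\ge0$. For \eqref{eq:taylor}, expand $F(x+d_i)$ around $x+\bar d$ and note that the linear terms sum to zero.

We also use dyadic chaining. Let $H=H_1-H_2$, with $H_1,H_2$ bounded and nondecreasing. Split an interval $I$ in two repeatedly, and let $\mathcal W_j$ be the resulting partition into $2^j$ intervals. An initial or final segment $I'$ of $I$ is a union of at most one cell from each of $\mathcal W_0,\dots,\mathcal W_J$ and part of one cell $W\in\mathcal W_J$. The increment of $H$ over that part lies between $-H_2(W)$ and $H(W)+H_2(W)$. Hence
\begin{equation}\label{eq:chain}
\sup_{I'}|H(I')|\le2\sum_{j=0}^J\max_{W\in\mathcal W_j}|H(W)|+\max_{W\in\mathcal W_J}H_2(W).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We first claim that
\begin{equation}\label{eq:short}
\hat F(x+\hat w)-\hat F(x)\le1-\alpha\qquad\text{for every }x.
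\end{equation}
Otherwise $\beta=\hat F(x+\hat w)-(1-\alpha)$ lies in $(\hat F(x),\alpha]$. Then $\hat Q(\beta)>x$ and $\hat Q(1-\alpha+\beta)\le x+\hat w$, which contradicts the minimality of $\hat w$.

Taking $x=\hat a+e$ in \eqref{eq:short} gives, for $|e|<h$,
\[
g(e)\le1-\alpha-[D(\hat b+e)-D(\hat a+e)]\le1-\alpha-\Xi+\omega.
\]
By the definition of $\hat Q$, we have $\hat F(\hat b)\ge1-\alpha+\hat\beta$ and $\hat F(\hat a-)\le\hat\beta$. Since $F$ is continuous,
\[
g(0)\ge1-\alpha-[D(\hat b)-D(\hat a-)]\ge1-\alpha-\Xi-\omega.
\]
Finally, \eqref{eq:second} gives $g(e)\ge2g(0)-g(-e)-2Me^2$. Inserting the lower bound for $g(0)$ and the upper bound for $g(-e)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proc}, case {\rm(O)}]
Take $Z=\nu$ and write $\epsilon=(\epsilon_1,\dots,\epsilon_T)$. The variable $d_i$ is a function of the bags, the seeds and $(\epsilon_j)_{j\ne i}$, so it is independent of $\epsilon_i$. Thus $\E\nu(x)=0$, which proves (a).

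\medskip\noindent{\it (1) One model carries little information about most indices.}
Fix $\epsilon$ and $i$. In this step, probabilities refer to one bag $S$, conditioned on $i\notin S$, and its seed. This bag consists of $T$ independent uniform draws from the other $T-1$ indices. For $j\neq i$, the indicator $\xi_j=\one\{j\in S\}$ has mean
\[
q=1-\bigl(1-\tfrac1{T-1}\bigr)^T\in[0.63,0.71],
\]
because $T\ge8$. In particular $q(1-q)\ge1/5$ and $\min\{q,1-q\}\ge1/4$.

The $\xi_j$ are negatively associated \citep{dr}, so $\E\prod_j\exp(\theta_j\xi_j)\le\prod_j\E\exp(\theta_j\xi_j)$ whenever all $\theta_j$ have the same sign. Let $A$ be an event of probability $1/T$, and put $v_j=\PP(j\in S\mid A)-q$. For such $\theta$, Jensen's inequality and Hoeffding's lemma give
\[
\exp\Bigl(\sum_j\theta_jv_j\Bigr)
\le\E\Bigl[\exp\sum_j\theta_j(\xi_j-q)\Bigm|A\Bigr]
\le T\exp\Bigl(\frac18\sum_j\theta_j^2\Bigr).
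\]
Take $\theta_j=4\max(v_j,0)$ and then $\theta_j=4\min(v_j,0)$. Adding the logarithms of the two bounds gives the level-one inequality $\sum_jv_j^2\le\log T$.

Let $\Lambda$ be the distribution function of the prediction at $x_i$ of the model fitted on $S$. By the randomized probability integral transform, this prediction equals $\Lambda^{-1}(U)$ almost surely, with $U$ uniform on $(0,1)$. Let $\lambda_j^1$ and $\lambda_j^0$ be the laws of $U$ given $j\in S$ and given $j\notin S$. Both have densities at most $4$. Divide $(0,1)$ into $T$ equal cells $I_k$, and put $v_{jk}=\PP(j\in S\mid U\in I_k)-q$. Bayes' rule gives
\[
\lambda_j^1(I_k)-\lambda_j^0(I_k)=\frac{v_{jk}}{Tq(1-q)},\qquad
\max\{\lambda_j^1(I_k),\lambda_j^0(I_k)\}\ge\frac1T.
\]
Therefore
\begin{equation}\label{eq:hell}
h_j^2:=\sum_{k}\Bigl(\sqrt{\lambda_j^1(I_k)}-\sqrt{\lambda_j^0(I_k)}\Bigr)^2\le\frac{25}T\sum_kv_{jk}^2,
\qquad\sum_{j\ne i}h_j^2\le25\log T.
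\end{equation}

\medskip\noindent{\it (2) The law of the aggregate.}
For $i\ne j$, let $\Gamma_{ij}=\Gamma_{ji}$ record which bags contain $i$, which bags contain $j$, and the contents and seeds of the bags that contain neither. It is independent of $\epsilon$. Given $(\epsilon,\Gamma_{ij})$, the variable $d_i$ is determined by the $n\le B$ bags that contain $j$ but not $i$, and $d_j$ by the bags that contain $i$ but not $j$. So $d_i$ and $d_j$ are conditionally independent.

Let $P_{ij}$ be the conditional law of $d_i$. Let $Q_{ij}$ be the law obtained when those $n$ bags are replaced by fresh bags conditioned to avoid both $i$ and $j$. Then
\begin{equation}\label{eq:free}
P_{ij}\text{ does not depend on }\epsilon_i,\qquad
Q_{ij}\text{ depends on neither }\epsilon_i\text{ nor }\epsilon_j.
\end{equation}
Since $\phi$ and $\Lambda^{-1}$ are nondecreasing, $P_{ij}$ and $Q_{ij}$ are the images of $(\lambda_j^1)^{\otimes n}$ and $(\lambda_j^0)^{\otimes n}$ under one coordinatewise nondecreasing map $\Psi$. Let $P'$ and $Q'$ be the corresponding images after $\lambda_j^1$ and $\lambda_j^0$ are made uniform within each cell $I_k$, keeping the cell masses.

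For a finite signed measure $\mu$, let $N(\mu)^2$ be the supremum of $\sum_W\mu(W)^2$ over countable families of disjoint intervals of any type. Then $N$ is a norm, and it is bounded by the total mass $|\mu|(\R)$. The squared Hellinger distance is subadditive over products, and the $L^1$ distance of two densities is at most twice the $L^2$ distance of their square roots. Hence $N(P'-Q')^2\le4Bh_j^2$.

Making one factor uniform within cells changes its distribution function by at most $4/T$. As a function of one coordinate, the indicator that $\Psi$ lies in a given half-line is itself the indicator of a half-line. Replacing the factors one at a time shows that $P_{ij}$ and $P'$ differ by at most $4B/T$ on half-lines, and so by at most $8B/T$ on intervals. Their difference has total mass at most $2$, so $N(P_{ij}-P')^2\le16B/T$. The same bound holds for $Q_{ij}-Q'$. Thus $\mu_{ij}:=P_{ij}-Q_{ij}$ satisfies $N(\mu_{ij})^2\le12Bh_j^2+96B/T$. The numbers $h_j$ depend only on $\epsilon$, $i$ and $j$, so \eqref{eq:hell} gives
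\begin{equation}\label{eq:stab}
\sum_{j\ne i}N(\mu_{ij})^2\le349B\log T.
\end{equation}

\medskip\noindent{\it (3) Covariances.}
Fix an interval $W$ and put $\zeta_i=\one\{\epsilon_i-d_i\in W\}-F(W+d_i)$, so that $\nu(W)=T^{-1}\sum_i\zeta_i$. For a signed measure $\mu$, define
\[
\langle\mu\rangle(y)=\mu(y-W)-\int\mu(y'-W)\,dF(y').
\]
This function has mean zero under $F$. Conditional independence gives
\[
\E\zeta_i\zeta_j=\E\bigl[\langle P_{ij}\rangle(\epsilon_i)\,\langle P_{ji}\rangle(\epsilon_j)\bigr].
\]
By \eqref{eq:free}, the product $\langle Q_{ij}\rangle(\epsilon_i)\langle P_{ji}\rangle(\epsilon_j)$ integrates to zero in $\epsilon_j$, and the product $\langle\mu_{ij}\rangle(\epsilon_i)\langle Q_{ji}\rangle(\epsilon_j)$ integrates to zero in $\epsilon_i$. Subtracting both,
\[
\E\zeta_i\zeta_j=\E\bigl[\langle\mu_{ij}\rangle(\epsilon_i)\langle\mu_{ji}\rangle(\epsilon_j)\bigr]
\le\tfrac12\E\mu_{ij}(\epsilon_i-W)^2+\tfrac12\E\mu_{ji}(\epsilon_j-W)^2,
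\]
since centering does not increase a second moment. Also $\E\zeta_i^2\le\PP(\hat\epsilon_i\in W)\le L|W|$. Hence
\[
T^2\,\E\nu(W)^2\le\sum_i\PP(\hat\epsilon_i\in W)+\sum_i\sum_{j\ne i}\E\mu_{ij}(\epsilon_i-W)^2.
\]
For bounded $W$,
\[
\int\mu(y-W)^2\,dF(y)\le L\int_0^{|W|}\sum_{k\in\mathbb Z}\mu(y+k|W|-W)^2\,dy\le L|W|\,N(\mu)^2.
\]
Put $\kappa_0=350B\log T/T$. By \eqref{eq:stab}, for every family $\mathcal W$ of disjoint intervals and every bounded $W$,
\begin{equation}\label{eq:var}
\sum_{W\in\mathcal W}\E\nu(W)^2\le\kappa_0,\qquad \E\nu(W)^2\le\kappa_0L|W|.
\end{equation}

\medskip\noindent{\it (4) Chaining.}
The first part of (b) is \eqref{eq:var} for the single interval $(-\infty,x]$. For the rest, apply \eqref{eq:chain} with $H=\nu$, $H_2=T^{-1}\sum_iF(\cdot+d_i)$ and $T\le2^J<2T$.

The second part of (b) is trivial if $L\rho>T$. Otherwise, split each of $(x-\rho,x]$ and $(x,x+\rho]$ into cells of equal length. By \eqref{eq:var}, the maximum at each level has $L^2$ norm at most $\sqrt{\kappa_0L\rho}$. The last term of \eqref{eq:chain} is at most $L\rho/T\le\sqrt{L\rho/T}$. As $(J+1)^2\kappa_0\le C\kappa$, this proves (b).

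For (c), split $\R$ into cells of equal $F$-mass. The maximum at each level has $L^2$ norm at most $\sqrt{\kappa_0}$. By \eqref{eq:cell}, the last term of \eqref{eq:chain} is at most $2/T+2M\sigma^2$. Taking expectations proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proc}, case {\rm(B)}]
Let $\tau$ attain the minimum in the definition of $\eta$. For block $k$, let $\mathcal I_k=\{i:(k-1)\ell<i\le k\ell-\tau\}$, and let $V_k$ consist of $X_{T+1}$ and all training pairs after time $k\ell$. The coupling lemma of \citet{berbee} provides a copy $V_k^*$ of $V_k$ that is independent of $(X_t,Y_t)_{t\le k\ell-\tau}$ and satisfies $\PP(V_k^*\ne V_k)\le m(\tau)$. We construct it independently of the bags and seeds.

A bag that omits $i\in\mathcal I_k$ omits the whole block. So $d_i$ is a function of $X_i$, the earlier blocks, $V_k$, the bags and the seeds. Let $d_i^*$ be the same function with $V_k^*$ in place of $V_k$, and put
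\[
Z_k(x)=\sum_{i\in\mathcal I_k}\bigl[\one\{\epsilon_i-d_i^*\le x\}-F(x+d_i^*)\bigr],\qquad Z=\frac1T\sum_{k=1}^KZ_k.
\]
Reveal $V_k^*$, the bags and the seeds first, and then the data in time order. For $i\in\mathcal I_k$, the variable $d_i^*$ is known once $X_i$ is revealed, and $\epsilon_i$ is independent of everything revealed up to that point. Thus $Z_k(W)$ is a sum of martingale differences that are bounded by $1$ and have conditional variances at most $F(W+d_i^*)$.

\medskip\noindent{\it Part (a).} We have $T\|\nu-Z\|\le\sum_k(\tau+2\ell\,\one\{V_k^*\ne V_k\})$, which gives the first bound. Let $X_{T+1}^*$ be the copy of $X_{T+1}$ in $V_k^*$, and let $\psi$ be measurable with $|\psi|\le1$. Since $\E[Z_k(x)\mid V_k^*]=0$,
\[
|\E Z_k(x)\psi(X_{T+1})|=\bigl|\E Z_k(x)\{\psi(X_{T+1})-\psi(X_{T+1}^*)\}\bigr|\le2\ell\,m(\tau).
\]
Summing over $k$ and taking the supremum over $\psi$ gives the second bound.

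\medskip\noindent{\it Part (b).} Since $K\sqrt\ell/T=\sqrt\kappa$, by Minkowski's inequality it suffices to show
\[
\|Z_k(x)\|_2\le\sqrt\ell,\qquad
\Bigl\|\sup_{|y-x|\le\rho}|Z_k(y)-Z_k(x)|\Bigr\|_2\le C\sqrt{\ell L\rho}.
\]
The first bound follows from the orthogonality of martingale differences. For the second, use \eqref{eq:chain} on each side of $x$ with cells of equal length. If $\ell L\rho\le1$, then $J=0$ gives the bound $2\sqrt{\ell L\rho}+\ell L\rho$ for each side. Otherwise choose $J$ with $1\le\ell L\rho2^{-J}<2$. Burkholder's inequality \citep[Theorem~2.11]{hh} bounds the fourth moment of a martingale by a constant times the sum of the second moment of its predictable variation and the fourth moment of its largest increment. Hence $\E Z_k(W)^4\le C\{(\ell L|W|)^2+1\}$. The maximum at level $j\le J$ therefore has $L^4$ norm at most $C2^{-j/4}\sqrt{\ell L\rho}$. These bounds are summable, and the last term of \eqref{eq:chain} is at most $2$.

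\medskip\noindent{\it Part (c).} Put $A_k=\sum_{i\in\mathcal I_k}\min\{1,2M(d_i^*)^2\}$. Then $T^{-1}\sum_k\E A_k\le2M\delta_T^2+m(\tau)$. By (a), it suffices to prove
\begin{equation}\label{eq:Zk}
\E\|Z_k\|\le C(\sqrt\ell+\E A_k).
\end{equation}
This is trivial if $\ell<\sqrt\ell+\E A_k$. Otherwise let $J\ge0$ be the largest integer with $\ell2^{-J}\ge\sqrt\ell+\E A_k$, and split $\R$ into cells of equal $F$-mass. By \eqref{eq:cell}, the predictable variation of $Z_k(W)$ is at most $2\ell2^{-j}+A_k$ for $W\in\mathcal W_j$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, the exponential supermartingale gives, for $0<\theta\le1$,
\[
\E\exp\{\pm\theta Z_k(W)-\theta^2(2\ell2^{-j}+A_k)\}\le1.
\]
Sum over both signs and the $2^j$ cells, apply Jensen's inequality, and take $\theta=(2^j/\ell)^{1/2}$. For $j\le J$ this yields
\[
\E\max_{W\in\mathcal W_j}|Z_k(W)|\le\frac{j+1}\theta+\theta(2\ell2^{-j}+\E A_k)\le(j+4)\sqrt{\ell2^{-j}}.
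\]
The last term of \eqref{eq:chain} has mean at most $2\ell2^{-J}+\E A_k\le4\sqrt\ell+5\E A_k$. This proves \eqref{eq:Zk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants now depend on $F$ and $\alpha$, and we may assume $\kappa\le1$. Define
\[
\Delta=\|D\|,\qquad R=\|D-Z\|,\qquad
\Theta_{x,\lambda}=\sup_y\bigl\{|Z(y)-Z(x)|-\lambda(y-x)^2\bigr\}\ge0.
\]

\noindent{\it (1) Three moment bounds.} We claim that, for all $x\in\R$ and $\lambda>0$,
\begin{equation}\label{eq:mom}
\E R\le C(\delta_T^2+\eta),\quad
\E\Delta^2\le C(\delta_T^2+\kappa^{2/3}+\eta),\quad
\E\Theta_{x,\lambda}\le C\lambda^{-1/3}\kappa^{2/3}.
\end{equation}
The first follows from \eqref{eq:taylor} and Lemma~\ref{lem:proc}(a).

For the second, let $n=\lceil\kappa^{-1/3}\rceil+1$ and $z_k=F^{-1}(k/n)$ for $0<k<n$. Monotonicity gives $\|\hat F-F\|\le\max_k|\hat F(z_k)-F(z_k)|+1/n$. Since $F$ is $L$-Lipschitz,
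\[
\Delta\le\max_k|Z(z_k)|+\|\nu-Z\|+2L\sigma+1/n.
\]
Lemma~\ref{lem:proc} and $\|\nu-Z\|\le2$ now give $\E\Delta^2\le C(n\kappa+\eta+\delta_T^2+n^{-2})$, as required.

For the third, put $\Omega(\rho)=\sup_{|y-x|\le\rho}|Z(y)-Z(x)|$ and $\rho_k=2^k(\kappa/\lambda^2)^{1/3}$. Then
\[
\Theta_{x,\lambda}\le\Omega(\rho_0)+\sum_{k\ge0}\bigl(\Omega(\rho_{k+1})-\lambda\rho_k^2\bigr)_+
\le\Omega(\rho_0)+\sum_{k\ge0}\frac{\Omega(\rho_{k+1})^2}{\lambda\rho_k^2}.
\]
By Lemma~\ref{lem:proc}(b), the mean is at most $C\sqrt{\kappa\rho_0}+C\kappa/(\lambda\rho_0)\le C\lambda^{-1/3}\kappa^{2/3}$.

\medskip\noindent{\it (2) Excess mass.} For $x\le y$, let $s=\max\{|x-a^*|,|y-b^*|\}$ and
\[
\Phi(x,y)=1-\alpha+p^*(y-x-w^*)-\{F(y)-F(x)\}.
\]
There is $c_1>0$ such that
\begin{equation}\label{eq:excess}
c_1\min\{s^2,1\}\le\Phi(x,y)\le Ms^2.
\end{equation}
For the upper bound, write $\Phi=\int_{a^*}^x(p-p^*)-\int_{b^*}^y(p-p^*)$ and use $p(a^*)=p(b^*)=p^*$. For the lower bound, note that $\Phi$ is the integral of $|p-p^*|$ over the symmetric difference of $[x,y]$ and $[a^*,b^*]$. This set contains an interval of length $s'=\min\{s,w^*,1\}$. The points within distance $r$ of $\{a^*,b^*\}$ have measure at most $4r$, so Assumption~\ref{as:reg} gives $\Phi\ge c_0\int_0^{s'/4}(s'-4r)\,dr=c_0s'^2/8$.

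\medskip\noindent{\it (3) Rough localization.} Put
\[
S=\max\{|\hat a+\bar d-a^*|,\ |\hat b+\bar d-b^*|\},\qquad e_1=a^*-\hat a-\bar d.
\]
Then $|e_1|\le S$ and $g(e_1)=F(a^*+\hat w)-F(a^*)$. Lemma~\ref{lem:shift} with $h=\infty$, $\Xi=0$ and $\omega=2\Delta$ gives
\[
g(e_1)\le1-\alpha+2\Delta,\qquad g(0)\ge1-\alpha-6\Delta.
\]
The second inequality and $\Phi\ge0$ imply $w^*-\hat w\le6\Delta/p^*$. Since $p\ge p^*/2$ on $[b^*,b^*+p^*/(2M)]$, the first implies $\hat w-w^*\le4\Delta/p^*$ whenever $\Delta<(p^*)^2/(8M)$. Next,
\[
\Phi(\hat a+\bar d,\hat b+\bar d)=\Phi(a^*,a^*+\hat w)+g(e_1)-g(0),
\]
so \eqref{eq:excess} yields
\begin{equation}\label{eq:basic}
c_1\min\{S^2,1\}\le M(\hat w-w^*)^2+g(e_1)-g(0).
\end{equation}
As $g(e_1)-g(0)\le8\Delta$, there is a constant $\Delta_0>0$ such that
\begin{equation}\label{eq:rough}
|\hat w-w^*|\le6\Delta/p^*\quad\text{and}\quad S<1\qquad\text{on }\{\Delta\le\Delta_0\}.
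\end{equation}

\medskip\noindent{\it (4) Sharp localization.} Put $\lambda=c_1/192$ and
\begin{gather*}
\Xi=Z(b^*)-Z(a^*),\qquad \Theta=\max\{\Theta_{a^*,\lambda},\Theta_{b^*,\lambda}\},\\
\Sigma=\Delta^2+R+\Theta+e_0^2+\bar d^{\,2}.
\end{gather*}
A point within $h$ of $\hat a$ is within $h+S+|\bar d|$ of $a^*$, and likewise for $\hat b$ and $b^*$. So Lemma~\ref{lem:shift} applies with this $\Xi$ and $\omega=2R+2\Theta+2\lambda(h+S+|\bar d|)^2$. Let $h$ decrease to $S+|e_0|$. The conclusion of the lemma then holds for $e\in\{0,e_0,e_1\}$ with
\[
\omega=2R+2\Theta+6\lambda(4S^2+e_0^2+\bar d^{\,2}).
\]
In particular $g(e_1)-g(0)\le4\omega$. On $\{\Delta\le\Delta_0\}$, \eqref{eq:basic} and \eqref{eq:rough} give $c_1S^2\le C\Sigma+96\lambda S^2$. Since $96\lambda=c_1/2$, we obtain $S^2\le C\Sigma$ and hence $\omega\le C\Sigma$. Taking $e=e_0$ and using \eqref{eq:Pi},
\begin{equation}\label{eq:path}
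\min\{S^2,1\}+|\Pi_T-(1-\alpha)+\Xi|\le C\Sigma.
\end{equation}
On $\{\Delta>\Delta_0\}$ the left side is at most $4\le4\Delta^2/\Delta_0^2$, so \eqref{eq:path} holds everywhere.

Assumption~\ref{as:est} gives $\E\bar d^{\,2}\le\delta_T^2$ and $\E e_0^2\le4\delta_T^2$. Together with \eqref{eq:mom} and \eqref{eq:path}, this proves \eqref{eq:exp}. Finally,
\[
G_T\le\E|\Pi_T-(1-\alpha)+\Xi|+\E\bigl|\E[\Xi\mid X_{T+1}]\bigr|,
\]
and the last term is at most $C\eta$ by Lemma~\ref{lem:proc}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Apply Lemma~\ref{lem:shift} with $h=\infty$, $\Xi=0$ and $\omega=2\|D\|$. By \eqref{eq:Pi} and \eqref{eq:taylor},
\[
|\Pi_T-(1-\alpha)|\le6\|\nu\|+3M\sigma^2+2Me_0^2.
\]
Take expectations and use Lemma~\ref{lem:proc}(c), $\E\sigma^2\le\delta_T^2$ and $\E e_0^2\le4\delta_T^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X_t=t$, and let the base learner always return the zero function. For $e\in\{0,\delta\}$, let $f$ vanish at $1,\dots,T$ and let $f(T+1)=-e$. Then $d_1=\dots=d_T=0$ and $d_{T+1}=e$, so Assumption~\ref{as:est} holds with $\delta_T=\delta$. The undercoverage is $u(e)=1-\alpha-\E g(e)$, and the function $g$ is the same for both choices of $f$.

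Here $D=\nu=\hat F-F$ is the empirical process of the errors. The argument for case (B), with one block and $d_i^*=0$, shows that Lemma~\ref{lem:proc} holds with $Z=\nu$, $\kappa=1/T$ and $\eta=0$. We may therefore use the notation and bounds from the proof of Theorem~\ref{thm:main}. Moreover $\PP(\Delta>z)\le2\exp(-2Tz^2)$ \citep{massart}, so $\E\Delta^2\le1/T$.

\medskip\noindent{\it (1) The term $T^{-2/3}$.} Since $\Phi(\hat a,\hat b)\ge0$, we have $1-\alpha-g(0)\ge-p^*(\hat w-w^*)$. For any $s\in\R$, inequality \eqref{eq:short} at $x=a^*+s$ can be written as
\[
-p^*(\hat w-w^*)\ge Z(a^*+s+\hat w)-Z(a^*+s)-\Phi(a^*+s,a^*+s+\hat w).
\]
By \eqref{eq:excess}, the value of $\Phi$ here is at most $2Ms^2+2M(\hat w-w^*)^2$. Take $\lambda=T^{1/4}$. By the definition of $\Theta_{b^*+s,\lambda}$ and \eqref{eq:rough}, on $\{\Delta\le\Delta_0\}$,
\[
1-\alpha-g(0)\ge Z(b^*+s)-Z(a^*+s)-2Ms^2-\Theta_{b^*+s,\lambda}-C\lambda\Delta^2.
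\]
After enlarging $C$ this also holds on $\{\Delta>\Delta_0\}$, because $g$ and $Z$ are bounded. By \eqref{eq:mom} and $\E\Delta^2\le1/T$, the last two terms have mean $O(T^{-3/4})$.

Take the larger of the bounds for $s=0$ and $s=s_0:=T^{-1/3}$. Since $\E[Z(b^*)-Z(a^*)]=0$,
\[
u(0)\ge\E(V-2Ms_0^2)_+-CT^{-3/4},\qquad
V=Z\bigl((b^*,b^*+s_0]\bigr)-Z\bigl((a^*,a^*+s_0]\bigr).
\]
The variable $V$ is an average of $T$ centered, bounded i.i.d.\ terms with variance $(2p^*+o(1))s_0$. As $Ts_0\to\infty$, Lindeberg's theorem shows that $T^{2/3}V$ converges in law to $\mathcal N\sim N(0,2p^*)$. By Fatou's lemma,
\[
\liminf_{T\to\infty}T^{2/3}u(0)\ge\E(\mathcal N-2M)_+>0.
\]
Hence $u(0)\ge c_2T^{-2/3}$ for some $c_2>0$ and all large $T$.

\medskip\noindent{\it (2) The term $\delta^2$.} By \eqref{eq:excess} and $\delta\le1$,
\begin{align*}
g(0)-g(\delta)&=\Phi(\hat a+\delta,\hat b+\delta)-\Phi(\hat a,\hat b)\\
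&\ge c_1(\delta-S)_+^2-MS^2\ge c_1\delta^2/2-(c_1+M)S^2.
\end{align*}
The left side is also at least $-1$, so it is at least $c_1\delta^2/2-C\min\{S^2,1\}$. Applying \eqref{eq:path} and \eqref{eq:mom} to the instance with $e=0$ gives $\E\min\{S^2,1\}\le CT^{-2/3}$. Therefore, for large $T$,
\[
u(\delta)\ge c_1\delta^2/2-C_1T^{-2/3}.
\]
With $A=(C_1+1)/c_2$, we obtain $u(\delta)+Au(0)\ge c_1\delta^2/2+T^{-2/3}$. Thus one of the two choices of $f$ has undercoverage at least $(c_1\delta^2/2+T^{-2/3})/(1+A)$.
\end{proof}

\end{document}
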